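\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\CC}{\mathbb C}
\newcommand{\Wass}{\mathbb W}
\newcommand{\Pnom}{\widehat{\mathbb P}}
\newcommand{\Ec}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\Ic}{\mathcal I}
\newcommand{\risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
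\newcommand{\Jp}{\overline J}
\newcommand{\Jd}{\underline J}

\title[Near-Minimax Filtering under Wasserstein Ambiguity]{Near-Minimax Filtering of Non-Gaussian Signals\\ under Wasserstein Ambiguity via Dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the causal estimation of a signal from noisy linear measurements when the distributions of the signal and noise trajectories are known only up to a Wasserstein distance. The nominal noise is white and Gaussian, and the observation matrix has full column rank. The nominal signal may be \emph{any} process with finite second moments. We determine the minimax mean square error over all nonlinear filters up to a factor that depends only on the condition number of the observation matrix, and not on the signal distribution, the dimension or the horizon. In discrete time, when nature may correlate the signal with the noise, this error is governed by a scalar equation involving the nominal Bayesian filtering error at an inflated noise level. If only the noise is ambiguous and the signal is observed directly, then the equation gives the root mean square error within a factor of~$3$. In continuous time the minimax error is governed by the nominal mutual information, even if nature must keep the signal and the noise independent. The main step is to prove that the ordinary Bayesian filter becomes robust when noise of a random intensity is added to its input.
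\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that a signal $x=(x_1,\ldots,x_T)\in\R^{nT}$ must be tracked in real time from the measurements
\begin{equation}\label{eq:model}
y_t=Hx_t+w_t,\qquad t=1,\ldots,T,
\end{equation}
where $w=(w_1,\ldots,w_T)\in\R^{mT}$ is noise and $H\in\R^{m\times n}$ is known. Throughout the paper, $H$ has full column rank. After rescaling $y$ and $w$, we may assume that its largest singular value is $1$ and its smallest is $1/\kappa$, where $\kappa\ge1$ is the condition number. A \emph{filter} is a sequence $\psi=(\psi_t)_{t\le T}$ of Borel functions, where $\psi_t$ maps $y_{1:t}=(y_1,\ldots,y_t)$ to an estimate of $x_t$. We write $\F$ for the set of all filters and
\[
\risk(\psi,\QQ)=\EE_\QQ\Big[\sum_{t=1}^T\|x_t-\psi_t(y_{1:t})\|^2\Big]
\]
for the risk of $\psi$ under a distribution $\QQ$ of $(x,w)$.

The Bayesian approach fixes a nominal distribution $\Pnom=\Pnom_x\times\Pnom_w$ and reports conditional means. We assume that $\Pnom_w=\N(0,\sigma^2I_{mT})$ with $\sigma>0$. Of $\Pnom_x$ we require only finite second moments. It may describe a nonlinear dynamical system, a hidden Markov chain, a coded message or a library of recorded trajectories. We reserve the symbols $(\xi,z)$ for a signal--noise pair with distribution $\Pnom$.

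\begin{definition}[Bayesian error curve]\label{def:curve}
For $\tau\in(0,\infty]$ let $\eta=(\sigma/\tau)H\xi+z$, and set
\[
\Ec(\tau)=\sum_{t=1}^T\EE\,\big\|\xi_t-\EE[\xi_t\,|\,\eta_{1:t}]\big\|^2 .
\]
\end{definition}

Thus $\Ec(\tau)$ is the smallest risk of any filter in white Gaussian noise of standard deviation $\tau$, and $\Ec(\infty)=\EE\|\xi-\EE\xi\|^2$. The curve is non-decreasing and continuous by Lemma~\ref{lem:curve}.

The distributionally robust approach lets nature replace $\Pnom$ by any member of an ambiguity set $\mathbb A$. The primal and dual values of the resulting game are
\[
\Jp(\mathbb A)=\inf_{\psi\in\F}\,\sup_{\QQ\in\mathbb A}\risk(\psi,\QQ)\ \ge\ \Jd(\mathbb A)=\sup_{\QQ\in\mathbb A}\,\inf_{\psi\in\F}\risk(\psi,\QQ).
\]
Let $\Wass(\QQ_1,\QQ_2)$ denote the type-2 Wasserstein distance, that is, the least value of $(\EE\|a_1-a_2\|^2)^{1/2}$ over all couplings of $a_1\sim\QQ_1$ and $a_2\sim\QQ_2$. For the static problem, Nguyen, Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani~\cite{NSKM} proposed the ambiguity set
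\begin{equation}\label{eq:B}
\BB=\big\{\QQ_x\times\QQ_w:\ \Wass(\QQ_x,\Pnom_x)\le\rho_x,\ \Wass(\QQ_w,\Pnom_w)\le\rho_w\big\},
\end{equation}
under which the signal and the noise remain independent. We apply it to entire trajectories. We also consider the set
\begin{equation}\label{eq:C}
\CC=\big\{\text{distribution of }(\xi+\delta_x,\,z+\delta_w):\ \EE\|\delta_x\|^2\le\rho_x^2,\ \EE\|\delta_w\|^2\le\rho_w^2\big\},
\end{equation}
where $(\delta_x,\delta_w)$ may be randomized and may depend on the past and the future of both $\xi$ and $z$. Products of optimal couplings show that $\BB\subseteq\CC$.

For normal nominal distributions, a normal least favorable prior and an affine estimator are obtained in~\cite{NSKM} from a convex program. That analysis sees a distribution only through its first two moments. For non-normal signals, which are the reason to use nonlinear filters, moments say little about the attainable error. Every affine filter can be worse than the optimum by an unbounded factor, and so can the nominal Bayesian filter (see Section~\ref{sec:examples}). We therefore ask how large the minimax error is for a general signal, and which filter attains it. Under the standing assumptions on $H$ and $\Pnom$, we answer both questions up to constant factors.

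\begin{enumerate}
\item For each $\eps\in(0,1)$ we construct a \emph{dithered Bayesian filter} $\psi^\eps$. We prove that
\begin{equation}\label{eq:main}
\EE\,\|\psi^\eps(H\xi+z+\delta)-\xi\|^2\ \le\ \Ec\Big(\frac{\sigma}{1-\eps}\Big)+\frac{8\kappa^2}{\eps^2}\,\EE\|\delta\|^2
\end{equation}
for every random perturbation $\delta$. No Markov property, mixing condition or filter stability is assumed, and no constant depends on $T$.
\item We show that~\eqref{eq:main} is essentially the best possible bound for every individual signal. If $\rho_x=0$ and $0<\rho_w^2<\Ec(\infty)$, then
\[
r^2\le\Jd(\CC)\le\Jp(\CC)\le(1+8\kappa^2)\,r^2,\quad\text{where $r>\rho_w$ solves}\quad r^2=\Ec\Big(\frac{\sigma r}{r-\rho_w}\Big).
\]
Both players have explicit near-optimal strategies. A similar formula with larger constants covers all radii.
\item In continuous time we also solve the problem over the non-convex set $\BB$. For all radii, its primal and dual values are within a factor $121\kappa^2$ of
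\[
\max\big\{2\sigma^2\Ic,\ \rho_x^2,\ \tfrac12\min\{\rho_w^2,\Ec(\infty)\}\big\},
\]
where $\Ic$ is the nominal mutual information between the signal and the measurements. As long as $\rho_w^2\le\Ec(\infty)$, a single filter attains this bound without knowing the radii. This is useful because, as noted in~\cite[Section~7.2]{NSKM}, the radii cannot be cross-validated when the signal is never observed.
\end{enumerate}

We do not compute exact minimax values. In discrete time, we match the upper bound over the smaller set $\BB$ only if $\rho_x=0$ and $\Ec$ satisfies a doubling condition (Corollary~\ref{cor:doubling}).

We now review related work. The Wasserstein filter of~\cite{SNKM} solves a static robust problem with a normal nominal distribution at every step. Kargin, Hajar, Malik and Hassibi~\cite{KHMH} place a Wasserstein ball around entire noise trajectories, as we do, and obtain optimal linear filters for linear systems with Gaussian nominal noise. An affine--Gaussian saddle point for adapted Wasserstein balls is derived in~\cite{AW}. Nonlinear dynamics are handled in~\cite{JLHHY} by linearization. Relative entropy balls lead to risk-sensitive filters~\cite{BJP,LN}, and worst-case energy gains of the Kalman filter are bounded in~\cite{HK}. In continuous time, Duncan's theorem~\cite{Duncan} has been extended to misspecified and ambiguous \emph{signal} distributions~\cite{Weissman,NW}, but with a known noise distribution. We know of no earlier characterization of the Wasserstein minimax filtering error for general signals that is uniform in the horizon.

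Adding noise to gain robustness is the idea behind randomized smoothing~\cite{CRK}, which yields Wasserstein certificates for bounded losses~\cite{KLGF}. The underlying fact that Gaussian convolution converts transport cost into relative entropy is classical~\cite{BGL}. Krainovic, Soltanolkotabi and Heckel~\cite{KSH} showed that training with added noise produces the best robust linear denoiser for Gaussian signals in a high-dimensional subspace. Our proof also uses Verd\'u's formula for relative entropy~\cite{Verdu} and the splitting of Gaussian noise into independent parts that is known as data fission~\cite{LDWR}. The new step is to use this splitting to build side information that undoes the perturbation but carries little relative entropy. The chain rule then ensures that nature's budget is charged once for the whole trajectory rather than once per period.

Section~\ref{sec:primal} proves~\eqref{eq:main}, and Section~\ref{sec:dual} constructs strategies for nature. Section~\ref{sec:sandwich} matches the resulting bounds. Section~\ref{sec:independent} treats independent signals and noises, and Section~\ref{sec:examples} gives examples.

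\smallskip
\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, also for trajectories, on which $H$ acts period by period. We write $\PP_a$ for the distribution of a random vector $a$, $\PP_{a|G}$ for its conditional distribution given $G$, $*$ for convolution, and $\KL$ for relative entropy. Logarithms are natural.

\section{The Dithered Bayesian Filter}\label{sec:primal}

A perturbation in one period corrupts the prior that a Bayesian filter carries into all later periods. Nature can also align it with noise that has not yet arrived. It is therefore not enough to robustify each measurement update separately. We use two dithers. The first is added to all measurements. The second has a random intensity and is added only to the current one.

\begin{definition}[Dithered Bayesian filter]\label{def:filter}
Fix $\eps\in(0,1)$, and set $\alpha=\sigma^2/\sqrt{1-\eps}$. For $u\in(0,1]$ define
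\[
\phi_t^u(s_{1:t})=\frac{\EE[\xi_t\,e^{-\ell(\xi)}]}{\EE[e^{-\ell(\xi)}]},\quad\text{where}\quad
\ell(\xi)=\frac1{2\alpha}\Big(\sum_{j<t}\|s_j-H\xi_j\|^2+u\|s_t-H\xi_t\|^2\Big).
\]
This is the nominal posterior mean of $\xi_t$ when the past measurements have noise variance $\alpha$ and the current one has noise variance $\alpha/u$. Let $b\sim\N(0,(\alpha-\sigma^2)I_{mT})$, $g\sim\N(0,I_{mT})$ and $U$ be independent, where $U$ is uniform on $[1-\eps,1]$. Then
\begin{equation}\label{eq:filter}
\psi_t^\eps(y_{1:t})=\EE\Big[\phi_t^U\big(y_{1:t-1}+b_{1:t-1},\ y_t+b_t+\sqrt{\alpha/U-\alpha}\;g_t\big)\Big].
\end{equation}
For $\eps=1$ we set $\psi^1_t\equiv\EE\xi_t$.
\end{definition}

By Lemma~\ref{lem:growth}, this filter is well defined and continuous.

\begin{theorem}[Robustness of the dithered Bayesian filter]\label{thm:upper}
Inequality~\eqref{eq:main} holds for every $\eps\in(0,1)$ and every square-integrable random vector $\delta\in\R^{mT}$ defined on the same probability space as $(\xi,z)$.
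\end{theorem}

The proof uses two known facts. Let $\mu$ be a distribution on $\R^m$ with finite second moments, and let $\mu_v$ be the density of $\mu*\N(0,vI_m)$ for $v>0$. If $a\sim\mu$ and $g\sim\N(0,I_m)$ are independent, then differentiating $\mu_v$ gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
\EE[a\,|\,a+\sqrt v\,g=s]=s+v\nabla\log\mu_v(s).
\end{equation}
The second fact is Verd\'u's mismatched estimation formula, rewritten by means of~\eqref{eq:tweedie}. We need it only as an inequality.

\begin{proposition}[{Relative de Bruijn inequality~\cite{Verdu}}]\label{prop:verdu}
If $\mu$ and $\nu$ are distributions on $\R^m$ with finite second moments, then
\[
\int_0^\infty\!\!\int_{\R^m}\|\nabla\log\mu_v(s)-\nabla\log\nu_v(s)\|^2\,\mu_v(s)\,{\rm d}s\,{\rm d}v\le2\,\KL(\mu\,\|\,\nu).
\]
\end{proposition}

We first analyze one measurement update in which both the prior and the noise model are wrong. The error in the prior enters the bound only through the distribution that it predicts for the \emph{measurement}. This will allow us to sum over time.

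\begin{lemma}[Misspecified measurement update]\label{lem:update}
Let $h,s\in\R^m$ be square-integrable random vectors, let $G$ be another random vector, and let $\pi$ be a $G$-measurable random distribution on $\R^m$ with finite second moments. For $\alpha>0$ set
\[
k'=\EE\,\KL\big(\PP_{s|G}\,\|\,\pi*\N(0,\alpha I_m)\big)\quad\text{and}\quad
k''=\EE\,\KL\big(\PP_{s|G,h}\,\|\,\N(h,\alpha I_m)\big).
\]
Let $g\sim\N(0,I_m)$ be independent of $(h,s,G)$. For $u\in(0,1)$ put $s^u=s+\sqrt{\alpha/u-\alpha}\,g$, and let $h^u$ be the posterior mean computed from $s^u$ under the prior $\pi$ and the noise distribution $\N(0,(\alpha/u)I_m)$. Then
\[
\int_0^1\EE\,\big\|h^u-\EE[h\,|\,G,s^u]\big\|^2\,{\rm d}u\le4\alpha(k'+k'').
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
It suffices to prove the claim conditionally on $G$, so we suppress $G$. Put $v=\alpha/u-\alpha$. Let $q_v$ be the density of $s^u$, and let $q_v(\cdot|h)$ be its conditional density given $h$. Let $p_v$ and $p_v(\cdot|h)$ be the densities of $\pi*\N(0,(\alpha+v)I_m)$ and $\N(h,(\alpha+v)I_m)$, respectively. By~\eqref{eq:tweedie},
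\[
h^u=s^u+(\alpha+v)\nabla\log p_v(s^u)\quad\text{and}\quad h=s^u+(\alpha+v)\nabla\log p_v(s^u|h).
\]
Applying~\eqref{eq:tweedie} to $s$ gives $v\nabla\log q_v(s^u)=\EE[s-s^u\,|\,s^u]$ and $v\nabla\log q_v(s^u|h)=\EE[s-s^u\,|\,s^u,h]$. Hence $\nabla\log q_v(s^u)=\EE[\nabla\log q_v(s^u|h)\,|\,s^u]$. Combining these identities yields
\[
\frac{h^u-\EE[h\,|\,s^u]}{\alpha+v}
=\nabla\log\frac{p_v(s^u)}{q_v(s^u)}+\EE\Big[\nabla\log\frac{q_v(s^u|h)}{p_v(s^u|h)}\,\Big|\,s^u\Big].
\]
Jensen's inequality then implies
\[
\frac{\EE\|h^u-\EE[h\,|\,s^u]\|^2}{(\alpha+v)^2}
\le2\,\EE\Big\|\nabla\log\frac{q_v(s^u)}{p_v(s^u)}\Big\|^2+2\,\EE\Big\|\nabla\log\frac{q_v(s^u|h)}{p_v(s^u|h)}\Big\|^2 .
\]
Integrate over $v\in(0,\infty)$. Proposition~\ref{prop:verdu} with $\mu=\PP_s$ and $\nu=\pi*\N(0,\alpha I_m)$ bounds the integral of the first term on the right by $4k'$. Applied conditionally on $h$, with $\mu=\PP_{s|h}$ and $\nu=\N(h,\alpha I_m)$, it bounds the integral of the second term by $4k''$. The claim follows because $|{\rm d}u|=\alpha(\alpha+v)^{-2}\,{\rm d}v$.
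\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $b$ and $g$ as in Definition~\ref{def:filter}, independent of $(\xi,z,\delta)$. Define the dithered measurement $s$ and the fictitious side information $\zeta$ by
\[
s=H\xi+z+(\delta+b)\quad\text{and}\quad\zeta=(\delta+b)-\frac{\alpha-\sigma^2}{\sigma^2}\,z .
\]
The filter does not observe $\zeta$. An observer who did could remove the perturbation, because
\begin{equation}\label{eq:undo}
s-\zeta=H\xi+\frac{\alpha}{\sigma^2}\,z .
\end{equation}
We will show that the filter performs almost as well as this observer.

\emph{Step 1: A relative entropy budget.} Let $s^0$ and $\zeta^0$ be obtained from $s$ and $\zeta$ by setting $\delta=0$. The vectors $z+b$ and $\zeta^0$ are jointly normal and jointly independent of $\xi$. Their cross-covariance is $(\alpha-\sigma^2)I-(\alpha-\sigma^2)I=0$. Hence $\xi$, $z+b\sim\N(0,\alpha I_{mT})$ and $\zeta^0$ are mutually independent.

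Given $(\xi,z,\delta)$, the relative entropy between the distributions of $\delta+b$ and $b$ is $\|\delta\|^2/(2(\alpha-\sigma^2))$. The same linear map sends $(\xi,z,\delta+b)$ to $(\xi,\zeta,s)$ and $(\xi,z,b)$ to $(\xi,\zeta^0,s^0)$. The data processing inequality therefore gives
\begin{equation}\label{eq:budget}
\KL(\PP_{\zeta,s}\,\|\,\PP_{\zeta^0,s^0})\le\KL(\PP_{\xi,\zeta,s}\,\|\,\PP_{\xi,\zeta^0,s^0})\le K,\quad\text{where}\quad K=\frac{\EE\|\delta\|^2}{2(\alpha-\sigma^2)} .
\end{equation}

\emph{Step 2: Distributing the budget over time.} Let $G_t=(\zeta,s_{1:t-1})$. Let $\pi_t$ be the conditional distribution of $H\xi_t$ given $s^0_{1:t-1}$, as defined by Bayes' formula, evaluated at the point $s_{1:t-1}$. It has finite second moments because the likelihood is bounded. Denote by $k_t'$ and $k_t''$ the constants of Lemma~\ref{lem:update} for $(h,s,G,\pi)=(H\xi_t,s_t,G_t,\pi_t)$.

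By the independence established in Step~1, the conditional distribution of $s_t^0$ given $(\zeta^0,s^0_{1:t-1})$, evaluated at $G_t$, is $\pi_t*\N(0,\alpha I_m)$. The chain rule for the first relative entropy in~\eqref{eq:budget}, in the order $\zeta,s_1,\ldots,s_T$, thus gives $\sum_tk_t'\le K$. Similarly, the conditional distribution of $s^0_t$ given $(\xi,\zeta^0,s^0_{1:t-1})$ is $\N(H\xi_t,\alpha I_m)$. The chain rule for the second relative entropy gives
\[
\sum_{t=1}^Tk_t''\le\sum_{t=1}^T\EE\,\KL\big(\PP_{s_t|G_t,\xi}\,\|\,\N(H\xi_t,\alpha I_m)\big)\le K .
\]
Here the first inequality follows from the convexity of relative entropy, because the reference distribution depends on $\xi$ only through $H\xi_t$.

Set $s_t^u=s_t+\sqrt{\alpha/u-\alpha}\,g_t$, and compare the two estimates
\[
f_t^u=\phi_t^u(s_{1:t-1},s_t^u)\quad\text{and}\quad e_t^u=\EE[\xi_t\,|\,G_t,s_t^u].
\]
Note that $Hf_t^u$ is the posterior mean $h^u$ of Lemma~\ref{lem:update}, and that $\|f_t^u-e_t^u\|\le\kappa\|Hf_t^u-He_t^u\|$. The lemma therefore implies
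\begin{equation}\label{eq:excess}
\sum_{t=1}^T\int_0^1\EE\|f_t^u-e_t^u\|^2\,{\rm d}u\le8\kappa^2\alpha K=\frac{4\kappa^2\,\EE\|\delta\|^2}{1-\sqrt{1-\eps}}\le\frac{8\kappa^2}{\eps}\,\EE\|\delta\|^2 .
\end{equation}

\emph{Step 3: The error of the informed observer.} Let $u\in[1-\eps,1)$. By~\eqref{eq:undo}, the pair $(G_t,s_t^u)$ determines the vectors
\[
H\xi_j+\frac\alpha{\sigma^2}z_j\quad(j<t)\qquad\text{and}\qquad H\xi_t+\frac\alpha{\sigma^2}z_t+\sqrt{\alpha/u-\alpha}\,g_t .
\]
Their noise terms are white, Gaussian, mutually independent and independent of $\xi$. The variances are at most
\[
\frac{\alpha^2}{\sigma^2}+\frac{\alpha\eps}{1-\eps}=\frac{\sigma^2}{1-\eps}+\frac{\sigma^2\eps}{(1-\eps)^{3/2}}\le\frac{\sigma^2}{(1-\eps)^2}.
\]
By adding independent noise, the observer can raise every variance to exactly $\sigma^2/(1-\eps)^2$ and then apply the Bayesian filter for that noise level. The conditional mean $e_t^u$ is at least as accurate, and so
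\begin{equation}\label{eq:genie}
\sum_{t=1}^T\EE\|e_t^u-\xi_t\|^2\le\Ec\Big(\frac\sigma{1-\eps}\Big).
\end{equation}

\emph{Step 4: Conclusion.} Since $f_t^u$ is a function of $(G_t,s_t^u)$, we have
\[
\EE\|f_t^u-\xi_t\|^2=\EE\|e_t^u-\xi_t\|^2+\EE\|f_t^u-e_t^u\|^2 .
\]
Sum over $t$, and average over $u\in[1-\eps,1]$. By~\eqref{eq:excess} and~\eqref{eq:genie}, the quantity $\sum_t\EE\|f_t^U-\xi_t\|^2$ is at most the right hand side of~\eqref{eq:main}. Finally, the $t$-th output of $\psi^\eps$ at $H\xi+z+\delta$ equals $\EE[f_t^U\,|\,\xi,z,\delta]$. Jensen's inequality completes the proof.
\end{proof}

\begin{remark}[Implementation]
Step~4 shows that the expectation in~\eqref{eq:filter} need not be computed. A single draw of $(b,g,U)$, independent of $(\xi,z,\delta)$, yields a randomized filter that also satisfies~\eqref{eq:main}. It requires one run of the nominal Bayesian recursion with noise variance $\alpha$ and one extra measurement update per period.
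\end{remark}

Every distribution in $\CC$ generates measurements $H\xi+z+\delta$ with $\delta=H\delta_x+\delta_w$. Theorem~\ref{thm:upper} and Minkowski's inequality thus give the following bound.

\begin{corollary}[Worst-case risk]\label{cor:risk}
For all $\eps\in(0,1)$ and $\rho_x,\rho_w\ge0$ we have
\[
\sup_{\QQ\in\CC}\risk(\psi^\eps,\QQ)^{1/2}\le\rho_x+\Big(\Ec\Big(\frac\sigma{1-\eps}\Big)+\frac{8\kappa^2}{\eps^2}(\rho_x+\rho_w)^2\Big)^{1/2}.
\]
\end{corollary}

The theorem also has a pathwise form. In the language of robust control, $\psi^\eps$ is a nonlinear mixed $H_2/H_\infty$ filter.

\begin{corollary}[Finite energy gain]\label{cor:gain}
For each $\eps\in(0,1)$ there is a Borel function $\beta$ with values in $[0,\infty]$ such that $\EE\beta(\xi,z)\le\Ec(\sigma/(1-\eps))$ and
\[
\|\psi^\eps(H\xi+z+d)-\xi\|^2\le\beta(\xi,z)+8\kappa^2\eps^{-2}\|d\|^2\qquad\forall d\in\R^{mT}.
\]
\end{corollary}

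\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Let $d^1=0,d^2,d^3,\ldots$ be dense in $\R^{mT}$, and set
\[
\beta_k=\max_{j\le k}\big\{\|\psi^\eps(H\xi+z+d^j)-\xi\|^2-8\kappa^2\eps^{-2}\|d^j\|^2\big\}\ge0 .
\]
Theorem~\ref{thm:upper}, with $\delta$ equal to the first maximizer, gives $\EE\beta_k\le\Ec(\sigma/(1-\eps))$. By monotone convergence and the continuity of $\psi^\eps$, the function $\beta=\sup_k\beta_k$ has both properties.
\end{proof}

\section{The Dual Filtering Problem}\label{sec:dual}

The obvious way to raise the noise level from $\sigma$ to $\sigma/(1-\eps)$ is to rescale $z$. This costs at least $\eps^2\sigma^2mT$. Nature can do as much harm at a cost proportional to the filtering error, by subtracting a fraction of that error from the measurement.

\begin{proposition}[Error feedback]\label{prop:feedback}
Let $0<\eps\le1$ and $0\le\lambda\le\eps$, and put $E=\Ec(\sigma/(1-\eps))$. Define
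\[
\eta=(1-\eps)H\xi+z,\qquad\bar\xi_t=\EE[\xi_t\,|\,\eta_{1:t}]\qquad\text{and}\qquad R=\xi-\bar\xi .
\]
Let $\QQ^{\eps,\lambda}$ be the distribution of $(x,w)=(\xi-\lambda R,\ z-(\eps-\lambda)HR)$. Then
\[
\inf_{\psi\in\F}\risk(\psi,\QQ^{\eps,\lambda})\ge(1-\lambda)^2E .
\]
Moreover, $\QQ^{\eps,\lambda}\in\CC$ if $\lambda^2E\le\rho_x^2$ and $(\eps-\lambda)^2E\le\rho_w^2$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
The last claim holds because $\EE\|HR\|^2\le\EE\|R\|^2=E$. The measurement is $y=H\xi+z-\eps HR=\eta+\eps H\bar\xi$, so $y_{1:t}$ is a function of $\eta_{1:t}$. Furthermore, $x_t=\bar\xi_t+(1-\lambda)R_t$ with $\EE[R_t\,|\,\eta_{1:t}]=0$. No function of $\eta_{1:t}$ can therefore estimate $x_t$ with a mean square error below $(1-\lambda)^2\EE\|R_t\|^2$. Summing over $t$ proves the bound.
\end{proof}

We will also use three elementary strategies.

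\begin{proposition}[Elementary lower bounds]\label{prop:elementary}
The following estimates hold.
\begin{enumerate}[label=$(\roman*)$]
\item $\Jd(\CC)\ge\min\{\rho_x^2,\rho_w^2\}$.
\item $\Jd(\BB)\ge\rho_x^2k\sigma^2/(\rho_x^2+k\sigma^2)$ for $k=nT$.
\item $\Jd(\BB)\ge\frac12\min\{\rho_w^2,\Ec(\infty)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:elementary}]
For $(i)$, let $\delta_x$ be a fixed vector of norm $\min\{\rho_x,\rho_w\}$ multiplied by an independent random sign, and let $\delta_w=-H\delta_x$. Then $\delta_x$ has mean zero and is independent of $(\xi,y)$, so every filter has risk at least $\EE\|\delta_x\|^2$.

For $(ii)$, let $\delta_w=0$, and let $\delta_x\sim\N(0,(\rho_x^2/k)I_k)$ be independent of $(\xi,z)$. Even if $\xi$ and all of $y$ are revealed, one must estimate $\delta_x$ from $H\delta_x+z$. The singular values of $H$ are at most $1$, so the posterior covariance of $\delta_x$ dominates $\rho_x^2\sigma^2(\rho_x^2+k\sigma^2)^{-1}I_k$. Taking the trace gives the claim.

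For $(iii)$, we may assume that $\Ec(\infty)>0$. Let $\xi'$ be a copy of $\xi$, and let $\chi$ be a Bernoulli variable with mean $p=\min\{1,\rho_w^2/\Ec(\infty)\}$, where $\xi,\xi',z,\chi$ are independent. Set $x=\xi$ and $w=z+\chi H(\xi'-\EE\xi)$. This pair has a distribution in $\BB$. On the event $\chi=1$, the measurement is a function of $(z,\xi+\xi')$. By symmetry, $\EE[\xi\,|\,z,\xi+\xi']=(\xi+\xi')/2$, and this estimate has mean square error $\Ec(\infty)/2$. Every filter thus has risk at least $p\,\Ec(\infty)/2$.
\end{proof}

\section{Approximate Nash Equilibrium and the Minimax Error}\label{sec:sandwich}

The bounds of the last two sections meet when the two terms in~\eqref{eq:main} are balanced.

\begin{definition}[Critical error]\label{def:critical}
Let $\rho>0$. If $\rho^2<\Ec(\infty)$, let $\eps(\rho)\in(0,1)$ be the solution of
\[
\eps^2\,\Ec\Big(\frac\sigma{1-\eps}\Big)=\rho^2 .
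\]
Otherwise, let $\eps(\rho)=1$. The critical error is $r(\rho)=\Ec\big(\sigma/(1-\eps(\rho))\big)^{1/2}$.
\end{definition}

By Lemma~\ref{lem:curve}, the left hand side of this equation is continuous on $[0,1]$, runs from $0$ to $\Ec(\infty)$, and is strictly increasing wherever it is positive. The solution therefore exists and is unique. We always have $\eps(\rho)r(\rho)\le\rho$. Equality holds if $\rho^2<\Ec(\infty)$, and then $r(\rho)$ is the unique $r>\rho$ with $r^2=\Ec(\sigma r/(r-\rho))$.

\begin{theorem}[Sandwich theorem for ambiguous noise]\label{thm:sandwich}
Let $\rho_x=0$ and $\rho_w>0$. Put $r=r(\rho_w)$, $\psi^\star=\psi^{\eps(\rho_w)}$ and $\QQ^\star=\QQ^{\eps(\rho_w),0}$. Then $\QQ^\star\in\CC$ and
\[
r^2\le\inf_{\psi\in\F}\risk(\psi,\QQ^\star)\le\Jd(\CC)\le\Jp(\CC)\le\sup_{\QQ\in\CC}\risk(\psi^\star,\QQ)\le(1+8\kappa^2)\,r^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
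Feasibility of $\QQ^\star$ and the first inequality follow from Proposition~\ref{prop:feedback} with $\lambda=0$. The next three inequalities follow from the definitions and weak duality. If $\eps(\rho_w)<1$, then $\rho_w/\eps(\rho_w)=r$, and the last inequality is Corollary~\ref{cor:risk}. If $\eps(\rho_w)=1$, then $\psi^\star$ is the nominal mean, whose risk equals $\Ec(\infty)=r^2$ under every $\QQ\in\CC$.
\end{proof}

Thus neither player can improve the payoff by more than a factor $1+8\kappa^2$ by deviating from $(\psi^\star,\QQ^\star)$. For $H=I_n$, the minimax root mean square error lies between $r$ and $3r$. The perturbation that generates $\QQ^\star$ depends only on the past and the present. Hence, for every signal, knowledge of the future is worth at most a constant factor to nature.

We now allow the signal distribution to be ambiguous as well.

\begin{theorem}[Arbitrary radii]\label{thm:radii}
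Let $\rho=\max\{\rho_x,\rho_w\}>0$, and set
\[
\bar r=\min\big\{\max\{r(\rho),\rho_x\},\ \sigma\sqrt{nT}+\rho_w\big\}.
\]
Then $\bar r/4\le\Jd(\CC)^{1/2}\le\Jp(\CC)^{1/2}\le7\kappa\bar r$. The upper bound is met by $\psi^{\eps(\rho)}$ or by the least squares filter $\psi_t(y_{1:t})=(H^\top H)^{-1}H^\top y_t$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:radii}]
Write $\eps=\eps(\rho)$ and $r=r(\rho)$. If $\eps<1$, then $\rho_x+\rho_w\le2\eps r$, and Corollary~\ref{cor:risk} bounds the worst-case root mean square error of $\psi^\eps$ by $\rho_x+r\sqrt{1+32\kappa^2}$. If $\eps=1$, this error is at most $\rho_x+r$. Both bounds are at most $7\kappa\max\{r,\rho_x\}$. The least squares filter has error $(H^\top H)^{-1}H^\top w_t$ in period $t$, so its root mean square error is at most $\kappa(\sigma\sqrt{nT}+\rho_w)$. This proves the upper bound.

For the lower bound, put $j=\Jd(\CC)^{1/2}$. If $\rho_x\le\rho_w$, then Proposition~\ref{prop:feedback} with $\lambda=0$ and Proposition~\ref{prop:elementary}\,$(i)$ give $j\ge\max\{r,\rho_x\}\ge\bar r$. If $\rho_x>\rho_w$, then Proposition~\ref{prop:feedback} with $\lambda=\eps$ gives $j\ge(1-\eps)r\ge r-\rho_x$. Hence $\max\{r,\rho_x\}\le j+\rho_x$, and
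\[
\bar r\le j+\min\{\rho_x,\sigma\sqrt{nT}\}+\rho_w\le j+\sqrt2\,j+j\le4j ,
\]
where the second inequality uses assertions $(ii)$ and $(i)$ of Proposition~\ref{prop:elementary}.
\end{proof}

\begin{remark}[General sensors]\label{rem:rank}
The rank condition cannot simply be dropped. Let $T=1$ and $H=(1\ \ 0)$, and let $\xi=\pm(1,L)$ with equal probabilities. A perturbation of norm $1$ erases the signal from the measurement, which forces an error of $1+L^2$. For fixed $\tau<\infty$, however, $\Ec(\tau)=c(1+L^2)$ with $c<1$ independent of $L$. Thus no bound of the form~\eqref{eq:main} holds uniformly in the signal. For an arbitrary, possibly nonlinear, sensor, our results still apply with $\kappa=1$ to the estimation of the noise-free sensor output, provided that it has finite second moments.
\end{remark}

\section{Independent Signal and Noise}\label{sec:independent}

All upper bounds derived so far hold over $\BB$. The distribution $\QQ^\star$, however, generally couples the signal with the noise. We now show that this coupling is of little use to nature unless the Bayesian error curve rises abruptly.

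\begin{corollary}[Doubling error curves]\label{cor:doubling}
Let $\rho_x=0$, and assume that $\Ec(2\sigma)\le C\,\Ec(\sigma)$. If $M=\max\{\Ec(\sigma),\frac12\min\{\rho_w^2,\Ec(\infty)\}\}$, then
\[
M\le\Jd(\BB)\le\Jp(\BB)\le\Jp(\CC)\le(C+64\kappa^2)M .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:doubling}]
The first inequality follows from $\Pnom\in\BB$ and Proposition~\ref{prop:elementary}\,$(iii)$. If $\rho_w^2\le\Ec(\infty)$, the last one follows from Corollary~\ref{cor:risk} with $\eps=1/2$. Otherwise, the nominal mean has risk $\Ec(\infty)\le2M$.
\end{proof}

In continuous time no such hypothesis is needed. For the rest of this section, $T>0$ is a real number, and the measurement is
\[
y(t)=\int_0^tHx(t')\,{\rm d}t'+w(t),\qquad t\in[0,T].
\]
The nominal signal $\xi$ is any random element of $L^2([0,T];\R^n)$ with $\EE\|\xi\|^2<\infty$, where trajectories now carry the $L^2$ norm. The nominal noise $z$ is $\sigma$ times an independent standard Brownian motion in $\R^m$. The transportation cost between two signals is their squared $L^2$ distance. The cost between two noise paths is $\|d\|^2$ if their difference is $\int_0^\cdot d(t)\,{\rm d}t$ with $d\in L^2$, and it is infinite otherwise. This Cameron--Martin cost is the continuous-time form of the Euclidean cost used above. The sets $\BB$ and $\CC$ are defined by~\eqref{eq:B} and~\eqref{eq:C}, with $w=z+\int_0^\cdot\delta_w$. Both costs are lower semicontinuous, so optimal couplings exist and $\BB\subseteq\CC$. A filter is a jointly measurable map $\psi(t,y)$ that depends on $y$ only through its restriction to $[0,t]$. Its risk is $\EE_\QQ\int_0^T\|x(t)-\psi(t,y)\|^2\,{\rm d}t$. We keep the notation $\Ec(\infty)=\EE\|\xi-\EE\xi\|^2$.

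Let $\Ic$ be the mutual information between the signal and the measurement path under $\Pnom$. Duncan's theorem~\cite{Duncan,GSV} states that, under $\Pnom$,
\begin{equation}\label{eq:duncan}
\EE\int_0^T\big\|H\xi(t)-\EE[H\xi(t)\,|\,y|_{[0,t]}]\big\|^2\,{\rm d}t=2\sigma^2\Ic .
\end{equation}
The next theorem is its distributionally robust counterpart.

\begin{theorem}[Robust Duncan theorem]\label{thm:duncan}
In the continuous-time model, let $\rho_x,\rho_w\ge0$ and
\[
M=\max\big\{2\sigma^2\Ic,\ \rho_x^2,\ \tfrac12\min\{\rho_w^2,\Ec(\infty)\}\big\}.
\]
Then
\[
M\le\Jd(\BB)\le\Jp(\BB)\le\Jp(\CC)\le121\kappa^2M .
\]
Moreover, one filter, which depends only on $\Pnom$ and $H$, has worst-case risk at most $121\kappa^2M$ over $\CC$ simultaneously for all $\rho_x\ge0$ and all $\rho_w$ with $\rho_w^2\le\Ec(\infty)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:duncan}]
We begin with the lower bound. Since $\Pnom\in\BB$ and $H$ is a contraction, \eqref{eq:duncan} gives $\Jd(\BB)\ge2\sigma^2\Ic$. The proof of Proposition~\ref{prop:elementary}\,$(ii)$ applies to an isotropic normal perturbation on any $k$-dimensional subspace of $L^2$. Letting $k\to\infty$ gives $\Jd(\BB)\ge\rho_x^2$. The proof of Proposition~\ref{prop:elementary}\,$(iii)$ applies with $\delta_w=\chi H(\xi'-\EE\xi)$. Hence $\Jd(\BB)\ge M$.

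If $\rho_w^2\ge\Ec(\infty)$, the nominal mean has root mean square error at most $\Ec(\infty)^{1/2}+\rho_x\le(\sqrt2+1)\sqrt M$. This also settles all claims when $\Ic=0$, because then $y$ is independent of $\xi$ under $\Pnom$, and~\eqref{eq:duncan} forces $\Ec(\infty)=0$. It remains to construct a filter for $\Ic>0$ that works whenever $\rho_w^2\le\Ec(\infty)$.

Divide $[0,T]$ into $N$ cells of length $\Delta$. Let $S_N$ be the operator that replaces a function on each cell by its average over the preceding cell, and by zero on the first cell. The operators $S_N$ are contractions on $L^2$. They converge to the identity on continuous functions, and hence on all of $L^2$. By dominated convergence we can fix $N$, independently of the radii, such that
\begin{equation}\label{eq:mesh}
(\EE\|S_N\xi-\xi\|^2)^{1/2}\le\tfrac1{20}(2\sigma^2\Ic)^{1/2}.
\end{equation}
Take any member of $\CC$, and put $\delta=H\delta_x+\delta_w$. Let $\xi_k$ and $\delta_k$ be the integrals of $\xi$ and $\delta$ over the $k$-th cell, and let $y_k$ and $z_k$ be the increments of $y$ and $z$ over that cell, all divided by $\sqrt\Delta$. Then $y_k=H\xi_k+z_k+\delta_k$. The vectors $z_k\sim\N(0,\sigma^2I_m)$ are independent of each other and of $\xi$. The Cauchy--Schwarz inequality gives
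\[
\sum_{k=1}^N\EE\|\delta_k\|^2\le(\rho_x+\rho_w)^2\le(1+\sqrt2)^2M .
\]
Let $\Ec_N$ be the Bayesian error curve of the discrete signal $(\xi_k)_{k\le N}$. Its measurements at noise level $4\sigma$ can be simulated from the nominal measurement path. Lemma~\ref{lem:information} and the data processing inequality thus give $\Ec_N(4\sigma)\le32\kappa^2\sigma^2\Ic\le16\kappa^2M$. Theorem~\ref{thm:upper} with $\eps=3/4$ now yields
\[
\sum_{k=1}^N\EE\|\psi_k^{3/4}(y_{1:k})-\xi_k\|^2\le\Big(16+\frac{128}{9}(1+\sqrt2)^2\Big)\kappa^2M\le99\kappa^2M .
\]
Let $\psi(t,y)$ be zero on the first cell and equal to $\psi_k^{3/4}(y_{1:k})/\sqrt\Delta$ on cell $k+1$. This filter is causal and does not depend on the radii. The last display shows that $\EE\|\psi(\cdot,y)-S_N\xi\|^2\le99\kappa^2M$. By~\eqref{eq:mesh} and Minkowski's inequality, its root mean square error for $x=\xi+\delta_x$ is at most
\[
\sqrt{99}\,\kappa\sqrt M+\tfrac1{20}\sqrt M+\rho_x\le11\kappa\sqrt M .\qedhere
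\]
\end{proof}

\section{Examples}\label{sec:examples}

We close by showing that neither of the two standard filters can replace $\psi^\eps$. In both examples time is discrete, $H$ is the identity, and $\rho_x=0$.

\begin{example}[Affine filters]
Let $n=1$, and let $\xi$ be a single pulse of height $\sigma\sqrt T$ at a uniformly random time. The signal has entropy $\log T$, so Lemma~\ref{lem:information} gives $\Ec(2\sigma)\le8\sigma^2\log T$. By Corollary~\ref{cor:risk}, the worst-case risk of $\psi^{1/2}$ over $\CC$ is at most
\[
8\sigma^2\log T+32\rho_w^2 .
\]
The covariance matrix of $\xi$ has the eigenvalue $\sigma^2$ with multiplicity $T-1$. Every affine estimator, causal or not, therefore has risk at least $(T-1)\sigma^2/2$ already under $\Pnom$.
\end{example}

\begin{example}[The undithered Bayesian filter]
Let $T=1$ and $\sigma=1$, fix $\rho_w>0$, and let $n\to\infty$. Put $D=\sqrt{2\log n}$ and $p=D^{-4}$. Let $\xi=0$ with probability $1-p$, and let $\xi=De_i$ with probability $p/n$ for each standard basis vector $e_i$. The zero estimator has risk $D^{-2}$, so $\Jp(\CC)\to0$. The worst-case risk of $\psi^{1/2}$ is at most $D^{-2}+32\rho_w^2$.

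Now let nature add $\rho_w$ to the largest coordinate of $z$, say coordinate $i^\star$. This defines a distribution in $\BB$. The nominal posterior odds of $De_i$ against $0$ are $\frac p{1-p}e^{D(y_i-D)}$. Suppose that $\xi=0$. Since $\max_iz_i-D\to0$ in probability, the odds for $i^\star$ tend to infinity in probability. The sum of all other odds has mean at most $p/(1-p)\to0$. The posterior thus concentrates on $De_{i^\star}$, and the nominal Bayesian estimator has risk at least $(1-o(1))D^2\to\infty$.
\end{example}

\appendix
\section{Auxiliary Results}

\begin{lemma}[Regularity of the error curve]\label{lem:curve}
The function $\Ec$ is non-decreasing and continuous on $(0,\infty]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Monotonicity holds because a higher noise level can be simulated by adding independent noise. For continuity, fix $t$, put $\theta=\sigma/\tau\in[0,\infty)$, and let $\varphi$ be the density of $z_{1:t}$. For $a\in\R^{mt}$ let $p_\theta(a)$, $A_\theta(a)$ and $B_\theta(a)$ be the expectations of $\varphi(a-\theta H\xi_{1:t})$ multiplied by $1$, $\xi_t$ and $\|\xi_t\|^2$, respectively. All three are continuous in $\theta$, and $p_\theta>0$. The $t$-th term of $\Ec(\tau)$ equals $\EE\|\xi_t\|^2-\int\|A_\theta\|^2/p_\theta\,{\rm d}a$. The integrand is at most $B_\theta$, whose integral $\EE\|\xi_t\|^2$ does not depend on $\theta$. The generalized dominated convergence theorem gives the claim.
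\end{proof}

\begin{lemma}[Regularity of the filter]\label{lem:growth}
For each $\eps\in(0,1)$, the filter $\psi^\eps$ is well defined, continuous and of at most linear growth.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix $s_{1:t}$ and $u\in[1-\eps,1]$, and use the notation of Definition~\ref{def:filter}. Since $\ell(\xi)$ and $e^{-\ell(\xi)}$ have non-positive covariance, the posterior expectation of $\ell(\xi)$ is at most its prior expectation. By Jensen's inequality,
\[
(1-\eps)\|s_t-H\phi_t^u(s_{1:t})\|^2\le2\alpha\,\EE\ell(\xi)\le2\|s_{1:t}\|^2+2\,\EE\|\xi\|^2 .
\]
As $H$ is injective, $\phi_t^u$ grows at most linearly, uniformly in $u$. It is also jointly continuous in $(u,s_{1:t})$. The claims follow from~\eqref{eq:filter} by dominated convergence.
\end{proof}

The last lemma is due to Guo, Shamai and Verd\'u~\cite{GSV}. We recall its derivation.

\begin{lemma}[Information bound]\label{lem:information}
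Let $\tau<\infty$, and let $I(\xi;\eta)$ be the mutual information between the vectors $\xi$ and $\eta$ of Definition~\ref{def:curve}. Then $\Ec(\tau)\le2\kappa^2\tau^2I(\xi;\eta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:information}]
For a square-integrable vector $h$ and an independent standard normal vector $g$, the I-MMSE formula~\cite{GSV} states that $I(h;\sqrt\gamma\,h+g)=\frac12\int_0^\gamma\mathrm{mmse}(\gamma')\,{\rm d}\gamma'$. Here $\mathrm{mmse}(\gamma')$ is the minimum mean square error of estimating $h$ from $\sqrt{\gamma'}\,h+g$. This function is non-increasing, so the mutual information is at least $\frac\gamma2\mathrm{mmse}(\gamma)$. Apply this with $h=H\xi_t$ and $\gamma=\tau^{-2}$, conditionally on $\eta_{1:t-1}$. The chain rule gives
\[
I(\xi;\eta)=\sum_{t=1}^TI(H\xi_t;\eta_t\,|\,\eta_{1:t-1})\ge\frac1{2\tau^2}\sum_{t=1}^T\EE\big\|H\xi_t-\EE[H\xi_t\,|\,\eta_{1:t}]\big\|^2\ge\frac{\Ec(\tau)}{2\kappa^2\tau^2}.\qedhere
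\]
\end{proof}

\end{document}
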